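# How often must conditional validity fail? Optimal-order bounds for transductive inference in finite populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for a new finite population should be valid given the attributes of that population. Jin and Rothenhäusler (2024) obtain such intervals of root-$n$ length by allowing an exceptional set of attribute values whose probability tends to zero. Intervals that allow no exceptions can be much longer. We ask how the shortest possible length depends on the probability $\delta$ of the exceptional set.

We answer this question for the mean of a bounded outcome with a Lipschitz regression function. Units enter the source sample independently, with known probabilities bounded away from zero and one. For every pool of attributes in every metric space, and every $\delta\in[0,1/5]$, we determine the minimax expected length up to constants that depend only on the level and the overlap. The answer is an explicit functional of the pool's single-linkage dendrogram. One estimator attains it for all $\delta$, with finite-sample validity. For i.i.d. attributes on $[0,1]^D$ with density bounded above and below, and Hölder smoothness $\beta<D/2$, root-$n$ length is possible exactly when $\log(1/\delta)=O(n^{2\beta/D})$. Below this order, the guarantee costs no asymptotic length.

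## 1 Introduction

A guarantee that holds for most populations leaves open how many are left out. Suppose a hospital measures an outcome on a random part of its patients and wants the mean outcome of the others, given their attributes. Jin and Rothenhäusler (2024) call this task *transductive inference*. They construct root-$n$ intervals whose coverage, conditional on the attributes of both groups, converges to the nominal level in probability. For any given regression function, there may thus be *exceptional populations*, on which the interval undercovers however often the outcomes are remeasured.

The hospital cannot in general tell whether its population is exceptional, because this depends on the unknown regression function. The probability $\delta$ of an exception matters even when it is tiny. For instance, a clinician who influences which patients are measured can make a rare split of the patients likely.

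The two extremes are understood. If $\delta$ is a constant and the sampling probabilities are known, weighting gives root-$n$ length without any smoothness. If $\delta=0$, the interval must allow for the worst-case bias given the attributes (Armstrong and Kolesár, 2021), which can be far larger. The following example previews what happens in between.

**Example 1 (Small strata).** A pool of $N$ patients consists of strata of size $s$. Patients in a stratum share a mean outcome, and nothing links different strata. Each patient is measured with probability $1/2$. By Theorems 1 and 2, the shortest expected length has order
$$
\frac1{\sqrt N}+\min\bigg\{2^{-s},\ \sqrt{\frac{s\,2^{-s}\log(1/\delta)}{N}}\bigg\}.
$$
If $2^s=o(\sqrt N)$, no root-$N$ interval is valid for every split. Yet exceptions can be doubly exponentially rare in the stratum size: root-$N$ length is attainable exactly when $\log(1/\delta)=O(2^s/s)$.

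In this paper, we solve the problem up to constants for an arbitrary pool, under a Lipschitz condition on the means and overlap in the known sampling probabilities. No density, dimension or doubling condition is imposed on the attributes. The geometry of the pool turns out to matter only through its single-linkage dendrogram. The optimal estimator has the bias-corrected form used by Jin and Rothenhäusler, but its regression step copies a single outcome, found by searching along the minimum spanning tree. We then treat i.i.d. Euclidean attributes with any Hölder smoothness.

## 2 Inferential targets

### 2.1 Conditional parameters and exceptional populations

Consider a pool of $N$ units with fixed attributes, and let $d(i,j)$ be the distance between the attributes of units $i$ and $j$. Distinct units may be at distance zero. Unit $i$ is a *source* unit if $S_i=1$, in which case its outcome $Y_i$ is observed. Otherwise it is a *target* unit. Fix $\eta\in(0,1/2]$.

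**Assumption 1.** The $S_i$ are independent, with known probabilities $p_i=\mathbb P(S_i=1)\in[\eta,1-\eta]$.

**Assumption 2.** The outcomes $Y_i\in[0,1]$ are independent of each other and of $S=(S_1,\dots,S_N)$. Their means satisfy $|\mu_i-\mu_j|\le d(i,j)$.

Truncating $d$ at one does not change the model, so we take $d\le1$. Unequal $p_i$ represent a known covariate shift. There are $n=\sum_iS_i$ source units and $m=N-n$ target units. The conditional parameter of the target population is
$$
\theta=\frac1m\sum_{i:S_i=0}\mu_i .
$$
If $m=0$, we let $\theta$ be the mean of all the $\mu_i$. Conditioning on $S$ fixes the attributes of both populations.

**Definition 1.** A possibly randomized interval $\hat I$ is *$(\alpha,\delta)$-valid* if, for all outcome distributions obeying Assumption 2,
$$
\mathbb P\big\{\mathbb P(\theta\notin\hat I\mid S)>\alpha\big\}\le\delta .
$$

The exceptional set may depend on the outcome distributions. If the pool is itself random, validity for every pool implies the same guarantee over the joint draw of attributes and split. Our object of study is
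$$
\ell^*(\delta)=\inf_{\hat I\ (\alpha,\delta)\text{-valid}}\ \sup\ \mathbb E|\hat I|,
$$
where the supremum is over Assumption 2. Throughout, $\alpha\in(0,1/5]$, $\delta\in[0,1/5]$ and $L=\log(1/\delta)$, with $L=\infty$ when $\delta=0$.

The next proposition explains what a small $\delta$ buys. It is proved in Section B.1 of the supplementary material.

**Proposition 1 (Selection and unmodeled shift).** *Under Assumptions 1 and 2, let $\hat I$ be $(\alpha,\delta)$-valid.*

1. *For any event $E$ determined by $S$, even one chosen with knowledge of $\mu$, we have $\mathbb P(\theta\notin\hat I\mid E)\le\alpha+\delta/\mathbb P(E)$.*
2. *If the true sampling probabilities are instead $p_i'$, with $\sum_i(p_i'-p_i)^2\le R$, then $\hat I$ is $(\alpha,\sqrt\delta\,e^{R/\eta})$-valid.*

### 2.2 Related work

*Conditional parameters.* Abadie et al. (2014) study conditional parameters with marginal guarantees. Jin and Rothenhäusler (2024) add conditional coverage and transfer to new populations. Their results cover general estimating equations and estimated shifts, but give no rate for the exceptional probability and no lower bound on length.

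*Validity for every design.* For Gaussian errors, the case $\delta=0$ falls under the theory of linear functionals of Donoho (1994). Armstrong and Kolesár (2021) develop it for treatment effects and show that conditioning can rule out root-$n$ length. We follow their practice of adding a bias allowance to a noise allowance. The tension between conditioning and weighting is also a theme of Holt and Smith (1979) and Robins and Ritov (1997). Two-level guarantees like Definition 1 are familiar from conformal prediction (Vovk, 2012; Pournaderi, 2026), where one conditions on the training data and covers a future outcome.

*Randomized integration.* The closest rate result is due to Kunsch and Rudolf (2019). They integrate a Hölder function on a cube from $N$ noiseless evaluations at freely chosen points. The optimal error at confidence $1-\delta$ is $N^{-\beta/D}\min\{1,\sqrt{L/N}\}$. The same term appears in our Theorem 3, although our outcomes are noisy and our design is not chosen. As in that literature, our lower bounds hide random signs where there are no observations. Leluc et al. (2025) study nearest-neighbor control variates for noiseless integration, under regularity conditions on the measure. To our knowledge, no earlier result gives matching bounds for each individual pool across $\delta$.

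*Tools.* Leave-one-out augmentation follows Robins et al. (1994) and Wu and Gagnon-Bartsch (2018). The functional (1) below is a weighted form of the one that Montgomery-Smith (1990) used for tails of Rademacher sums. The link between spanning trees and single linkage is classical (Gower and Ross, 1969).

## 3 Conditional inference

### 3.1 The dendrogram of a pool

Order all pairs of units by distance, breaking ties in a fixed way. Start from the singletons and go through the pairs in order, merging two groups whenever a pair joins them. We call the $2N-1$ groups that ever appear *clusters*. Any two clusters are nested or disjoint.

Let $h(C)$ be the distance of the pair that creates cluster $C$, with $h(C)=0$ for singletons. The *lifetime* of $C$ is $u_C=h(\text{parent of }C)-h(C)$, where the parent of the whole pool is assigned height one. Thus $\sum_{C\ni i}u_C=1$ for every unit $i$.

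Call a set of units *unobserved* if it contains no source unit. Cluster $C$ is unobserved with probability $q_C=\prod_{i\in C}(1-p_i)$. In that event, its means can be shifted by an amount of order $u_C$ without affecting the data. This moves the target total by an amount of order $a_C=u_C|C|$. Define
$$
\Psi(L)=\max\Big\{\sum_Cq_Ca_Ct_C:\ 0\le t_C\le1,\ \sum_Cq_Ct_C^2\le L\Big\}.\tag{1}
$$
Here $t_C$ measures how strongly the hidden shift of $C$ favors a common direction, and $L$ limits how unlikely that alignment may be. In particular,
$$
\Psi(L)\le\min\Big\{\sum_Cq_Ca_C,\ \Big(L\sum_Cq_Ca_C^2\Big)^{1/2}\Big\},\tag{2}
$$
and the first term equals $\Psi(\infty)$.

### 3.2 Transductive inference within an arbitrary pool

The *search from $j$* is Prim's algorithm started at $j$. It lists $j$ first, and then repeatedly adds the unit joined to the current list by the earliest pair. We end the list with an artificial source unit $*$, with $Y_*=\mu_*=1/2$. Let $\nu(j)$ be the first source unit after $j$ in this list. Our estimator is
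$$
\hat\theta=\frac1m\bigg[\sum_{j:S_j=0}Y_{\nu(j)}+\sum_{j:S_j=1}\frac{1-p_j}{p_j}\{Y_j-Y_{\nu(j)}\}\bigg].\tag{3}
$$
Let $\omega_i$ be the coefficient of $Y_i$ in $m\hat\theta$, for $i\le N$. We report
$$
\hat I=\Big[\hat\theta-\frac Hm,\ \hat\theta+\frac Hm\Big]\cap[0,1],\qquad H=\|\omega\|_2\sqrt{\tfrac12\log(2/\alpha)}+H_\delta,\tag{4}
$$
or $[0,1]$ if $m=0$. The bias allowance $H_\delta$ is given in Section A of the supplementary material. It does not involve the outcomes and is computable in polynomial time.

In this subsection, constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $\eta$ unless stated otherwise. The next two theorems are proved in Sections B.2 and B.3.

**Theorem 1 (Finite-sample conditional validity).** *Under Assumptions 1 and 2, for every pool and every $\delta\in[0,1/5]$, the interval (4) is $(\alpha,\delta)$-valid and*
$$
\mathbb E|\hat I|\lesssim \frac1{\sqrt N}+\frac{\Psi(L)}N .
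$$

**Theorem 2 (Optimality for every pool).** *Under Assumption 1, for every pool and every $\delta\in[0,1/5]$, any $(\alpha,\delta)$-valid interval has expected length $\gtrsim N^{-1/2}+\Psi(L)/N$ for some Bernoulli outcomes obeying Assumption 2. Hence*
$$
\ell^*(\delta)\asymp\frac1{\sqrt N}+\frac{\Psi\{\log(1/\delta)\}}N .
$$

The dendrogram discards much of the metric. For example, it cannot tell a long chain of equally spaced points from a set of mutually equidistant points. The lower bound uses only sums of cluster indicators. Theorem 1 shows that the full Lipschitz class is no harder.

The estimator (3) depends on the metric only through the order of the pairs, and it does not depend on $\delta$. For Euclidean attributes $z_i$, the same estimator is therefore optimal for all $\delta$ and all metrics $\min\{1,c\|z_i-z_j\|^\beta\}$ with $c>0$ and $0<\beta\le1$. Only the bias allowance changes.

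The main difficulty is that the leave-one-out errors are dependent, and one unit can be the neighbor of arbitrarily many others. Sample splitting would remove the dependence, but half of a cluster is unobserved far more often than the whole cluster. The proof instead reveals the $S_i$ in the order of a search.

In Example 1, only the strata have positive lifetime. Each has $a_C=s$ and $q_C=2^{-s}$, which gives the formula stated there.

**Example 2 (Arbitrary points in a cube).** Let $z_i\in[0,1]^D$ and $d(i,j)=\|z_i-z_j\|_\infty^\beta$, with $\beta\le1$ and $\beta<D/2$. Constants may now also depend on $\beta$ and $D$. Before the last $k$ merges there are $k+1$ separated groups. By packing, the $k$th largest merge height is therefore $\lesssim k^{-\beta/D}$. Since $|C|^2q_C\lesssim1$, inequality (2) gives
$$
\Psi(L)/N\lesssim N^{-\beta/D}\min\{1,\sqrt{L/N}\}.
$$
The singletons alone attain this order if a fixed fraction of the units have no neighbor within a fixed multiple of $N^{-1/D}$.

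### 3.3 Transductive inference with i.i.d. attributes

We now let the attributes be random and allow higher smoothness.

**Assumption 3.** The triples $(Z_i,S_i,Y_i)$, $i\le N$, are i.i.d. The attribute $Z$ has a density on $[0,1]^D$ with values in $[\eta,1/\eta]$. The function $p(z)=\mathbb P(S=1\mid Z=z)\in[\eta,1-\eta]$ is known. Given $Z$, the outcome $Y\in[0,1]$ is independent of $S$ and has mean $\mu(Z)$. The partial derivatives of $\mu$ of order $k=\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-k$ and constant one, where $\beta>0$.

In Definition 1 we now condition on $X=(Z_i,S_i)_{i\le N}$, and the outer probability is over $X$. Write $\ell^*_{\rm iid}(\delta)$ for the minimax expected length, for a given density and a given $p$.

Let $\pi=\mathbb E\,p(Z)$. The covariate shift is $w=\pi(1-p)/\{(1-\pi)p\}$. The interval of Jin and Rothenhäusler has asymptotic length $2z_{1-\alpha/2}\sigma_{\rm shift}/\sqrt n$, where
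$$
\sigma_{\rm shift}^2=\mathbb E\{w(Z)^2\operatorname{Var}(Y\mid Z)\mid S=1\}.
$$
The following theorem is proved in Section B.4.

**Theorem 3 (The exponent of exceptional populations).** *Suppose Assumption 3 holds and $\delta\in[0,1/5]$.*

1. *With constants depending only on $\alpha,\eta,\beta,D$,*
$$
\ell^*_{\rm iid}(\delta)\asymp N^{-1/2}+N^{-\beta/D}\min\{1,\sqrt{L/N}\}.
$$
2. *If $\delta=\delta_N$ satisfies $\min\{L,N\}=o(N^{2\beta/D})$, there are $(\alpha,\delta_N)$-valid intervals with*
$$
\sqrt n\,|\hat I|\le2z_{1-\alpha/2}\,\sigma_{\rm shift}+o_P(1).
$$

*The intervals in both parts do not use the density of $Z$.*

For $\beta<D/2$, the threshold is thus $L\asymp N^{2\beta/D}$. Below it, the stronger guarantee costs no asymptotic length. Above it, root-$N$ length is impossible, even if the attribute distributions of both populations are known. The threshold is set by the error $N^{-\beta/D}$ of interpolating $\mu$ without noise. Noise in the fitted regression is redrawn with the outcomes, so it is charged to $\alpha$ and not to $\delta$.

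**Remark 1 (Scope).** The length bounds concern means of bounded outcomes, known sampling probabilities, and source and target populations of comparable size. Under misspecified probabilities, Proposition 1 controls validity only. The constants in $H_\delta$ have not been optimized, and we have not evaluated the intervals numerically.

---

# Supplementary material

## A Details of the bias allowance

Number the units in the order of one fixed search. Put $\varepsilon_j=S_j/p_j-1$ and $\kappa=1-\eta$. Then
$$
\mathbb E\varepsilon_j=0,\qquad |\varepsilon_j|\le1/\eta,\qquad \mathbb E|\varepsilon_j|=2(1-p_j).
$$
Write $U(A)$ for the indicator that the set $A$ is unobserved.

By Lemma 1 in Section C, each cluster $C$ is an interval of integers, and the search from any $j\in C$ lists $C$ first. For $0\le k\le N-|C|$, let $C^k$ be the set of the first $|C|+k$ units listed. This set does not depend on $j\in C$. Define
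$$
A_C=\sum_k(k+1)\sum_{j\in C}|\varepsilon_j|\,U(C^k\setminus\{j\}),
$$
$$
R_{i,C,k}=\mathbf 1\{i\in C^k\}\sum_{j\in C,\ j\le i}\mathbb E\big[U(C^k\setminus\{i,j\})\mid S_1,\dots,S_{i-1}\big].
$$
For nonnegative coefficients $x=(x_C)$, let
$$
b_i(x)=\frac1\eta\sum_Cx_C\sum_k(k+1)R_{i,C,k}.
$$
For $\delta>0$, set $\lambda=\Psi(L)/L$ and $x^\lambda_C=u_C\mathbf 1\{a_C\le\lambda\}$. The bias allowance is
$$
H_\delta=\sum_{C:\,a_C>\lambda}u_CA_C+\lambda\log\frac2\delta+\frac1{8\lambda}\sum_ib_i(x^\lambda)^2 .\tag{5}
$$
For $\delta=0$, set $H_0=\sum_Cu_CA_C$.

## B Proofs for main results

### B.1 Proof of Proposition 1

Fix the outcome distributions, and let $E_0$ be the set of splits with conditional miscoverage above $\alpha$. Then $\mathbb P(\theta\notin\hat I,E)\le\alpha\mathbb P(E)+\mathbb P(E_0)$, which proves part 1.

The likelihood ratio of $S$ under $p'$ relative to $p$ has second moment
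$$
\prod_i\Big\{1+\frac{(p_i'-p_i)^2}{p_i(1-p_i)}\Big\}\le e^{2R/\eta}.
$$
Conditional coverage given $S$ does not depend on the true law of $S$. Part 2 follows by applying the Cauchy–Schwarz inequality to the indicator of $E_0$. ∎

### B.2 Proof of Theorem 1

We first establish a martingale bound. Given deterministic numbers $c_{j,t}\in[-1,1]$, let
$$
G_C=\sum_k(k+1)\sum_{j\in C}c_{j,|C|+k}\,\varepsilon_j\,U(C^k\setminus\{j\}).
$$

**Proposition 2.** *Under Assumption 1, for any deterministic $x_C\ge0$,*
$$
\sum_Cx_CG_C=\sum_{i=1}^N(S_i-p_i)f_i,
$$
*where $f_i$ is a function of $S_1,\dots,S_{i-1}$ and $|f_i|\le b_i(x)$. Moreover,*
$$
\mathbb E\sum_ib_i(x)^2\lesssim\sum_Cq_Cx_C^2|C|^2 .
$$

*Proof.* The term $\varepsilon_jU(C^k\setminus\{j\})$ is a product of independent factors and has mean zero. Its $i$th Doob increment vanishes if $i\notin C^k$. It also vanishes if $i<j$, because $\varepsilon_j$ is then still unrevealed. In the remaining cases, the increment is
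$$
(S_i-p_i)\,\mathbb E\big[U(C^k\setminus\{i,j\})\mid S_1,\dots,S_{i-1}\big]
$$
multiplied by $1/p_i$ if $i=j$, and by $-\varepsilon_j$ if $i>j$. Both multipliers are bounded by $1/\eta$ in absolute value. Summing over $C$, $k$ and $j$ proves the representation.

If $R_{i,C,k}\ne0$, then $i\in C^k$ and $i\ge\min C$. By Lemma 1(b), the offset $(i-\max C)_+$ then lies in $\{0,\dots,k\}$. Let $R^r_{i,C,k}$ equal $R_{i,C,k}$ when the offset is $r$, and zero otherwise. It is also zero when $k>N-|C|$.

Fix $k$ and $r$. For a given $i$, all clusters with $R^r_{i,C,k}\ne0$ contain unit $i-r$, so they are nested. For $C'\subseteq C$, we bound one factor pointwise and the other in mean:
$$
R_{i,C',k}\le|C'|\,\kappa^{\#\{l\in C':\,l>i\}},\qquad \mathbb ER_{i,C,k}\le\eta^{-2}|C|\,q_C\,\kappa^k .
$$
The first bound holds because the units of $C'$ after $i$ are unrevealed and must all be unobserved. The second uses $(1-p_i)(1-p_j)\ge\eta^2$.

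Now sum over those $i\ge\min C'$ whose offset from $C'$ is $r$. For $r=0$, the powers of $\kappa$ in the first bound sum to at most $1/\eta$. For $r\ge1$, there is at most one such $i$. Therefore
$$
\sum_i\mathbb E\Big(\sum_Cx_CR^r_{i,C,k}\Big)^2\le2\eta^{-3}\kappa^k\sum_{C'\subseteq C}x_Cx_{C'}|C||C'|\,q_C .\tag{6}
$$

Put $y_C=x_C|C|\sqrt{q_C}$. Since $q_C/q_{C'}\le\kappa^{|C|-|C'|}$, the last sum is at most
$$
\sum_{C'\subseteq C}\frac{y_C^2+y_{C'}^2}2\,\kappa^{(|C|-|C'|)/2}.
$$
A given $C'$ lies in at most one cluster of each size. A given $C$ has at most $|C|/(|C|-g)\le1+g$ subclusters of size $|C|-g$, since these are disjoint. The sum is thus at most
$$
\sum_Cy_C^2\sum_{g\ge0}(1+g)\kappa^{g/2}\lesssim\sum_Cy_C^2 .
$$
Finally, (6) and Minkowski's inequality over $(k,r)$ give
$$
\Big\{\mathbb E\sum_ib_i(x)^2\Big\}^{1/2}\lesssim\sum_{k\ge0}(k+1)^2\kappa^{k/2}\Big(\sum_Cy_C^2\Big)^{1/2}\lesssim\Big(\sum_Cy_C^2\Big)^{1/2}.\qquad∎
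$$

*Proof of Theorem 1.* By (3),
$$
m(\hat\theta-\theta)=B(\mu)+\sum_i\omega_i(Y_i-\mu_i),\qquad B(\mu)=\sum_j\varepsilon_j\{\mu_j-\mu_{\nu(j)}\}.
$$

*Step 1: decomposition of the bias.* Let $j_0=j,j_1,\dots,j_N=*$ be the search from $j$. Telescoping gives
$$
\mu_j-\mu_{\nu(j)}=\sum_{t=1}^NU(\{j_1,\dots,j_{t-1}\})\,(\mu_{j_{t-1}}-\mu_{j_t}).
$$
By Lemma 1(c), there are deterministic $c_{j,t}\in[-1,1]$ with
$$
\mu_{j_{t-1}}-\mu_{j_t}=c_{j,t}\sum_{C\ni j,\ |C|\le t}(t-|C|+1)u_C .\tag{7}
$$
For $C\ni j$ and $k=t-|C|$, we have $\{j_1,\dots,j_{t-1}\}=C^k\setminus\{j\}$. Hence $B(\mu)=\sum_Cu_CG_C$.

*Step 2: validity.* We always have $|G_C|\le A_C$, so $|B(\mu)|\le H_0$.

For $\delta>0$, let $M=\sum_Cx_C^\lambda G_C$. Proposition 2 and Hoeffding's lemma, applied one increment at a time, give
$$
\mathbb E\exp\Big\{\pm\frac M\lambda-\frac1{8\lambda^2}\sum_ib_i(x^\lambda)^2\Big\}\le1 .
$$
By Markov's inequality, $|M|$ exceeds the sum of the last two terms of (5) with probability at most $\delta$. The first term of (5) bounds the contribution of the other clusters.

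In both cases, $|B(\mu)|\le H_\delta$ outside a set of splits of probability at most $\delta$. Given any split, Hoeffding's inequality bounds $|\sum_i\omega_i(Y_i-\mu_i)|$ by $\|\omega\|_2\sqrt{\log(2/\alpha)/2}$ with probability at least $1-\alpha$. This proves validity.

*Step 3: the bias allowance.* By independence,
$$
\mathbb EA_C\le2|C|q_C\sum_k(k+1)\kappa^k\le2\eta^{-2}|C|q_C .
$$
Hence $\mathbb EH_0\lesssim\Psi(\infty)$. For $\delta>0$, this bound and Proposition 2 yield
$$
\mathbb EH_\delta\lesssim\lambda L+\Sigma,\qquad \Sigma=\sum_Cq_C\min\{a_C,a_C^2/\lambda\}.
$$

We claim that $\Sigma\le\Psi(L)$. Take $t_C=\min\{1,a_C/\lambda\}$, so that $\sum_Cq_Ca_Ct_C=\Sigma$ and $\sum_Cq_Ct_C^2\le\Sigma/\lambda$. Suppose $\Sigma>\Psi(L)=\lambda L$. Multiplying $t$ by $\sqrt{\lambda L/\Sigma}$ makes it feasible in (1), with value $\sqrt{\Psi(L)\Sigma}>\Psi(L)$. This is a contradiction. Therefore $\mathbb EH_\delta\lesssim\Psi(L)$.

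*Step 4: the noise allowance.* Let $v\in\{0,1\}^N$ be arbitrary, with $v_*=1/2$. Since $|v_{j_{t-1}}-v_{j_t}|\le t$, identity (7) holds for $v$ with $u_C$ replaced by $\mathbf 1\{|C|=1\}$. Proposition 2 and orthogonality of martingale increments give $\mathbb EB(v)^2\lesssim N$.

On the other hand,
$$
B(v)=\sum_i\{\omega_i-(1-S_i)\}(v_i-\tfrac12).
$$
Averaging over uniformly distributed $v$ gives $\mathbb E\sum_i\{\omega_i-(1-S_i)\}^2\lesssim N$. As $\omega_i=0$ on target units, $\mathbb E\|\omega\|_2^2\lesssim N$.

Finally, $\mathbb P(m<\eta N/2)\le1/(\eta^2N)$ by Chebyshev's inequality. Since $|\hat I|\le1$,
$$
\mathbb E|\hat I|\le\frac{4\,\mathbb EH}{\eta N}+\frac1{\eta^2N}\lesssim\frac1{\sqrt N}+\frac{\Psi(L)}N.\qquad∎
$$

### B.3 Proof of Theorem 2

*The parametric term.* Compare Bernoulli outcomes with constant means $1/2$ and $1/2+1/(20\sqrt N)$. By Pinsker's inequality, the two data distributions are within $1/10$ in total variation. Marginal miscoverage is at most $\alpha+\delta\le2/5$ under each. Under the first distribution, $\hat I$ therefore contains both means with probability at least $1/10$. This gives $\mathbb E|\hat I|\gtrsim N^{-1/2}$.

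*A reduction.* Since $s\kappa^s\le1/\eta$ for all $s\ge1$,
$$
\sum_Cq_Ca_C^2\le\sum_Cq_Ca_C|C|=\sum_j\sum_{C\ni j}u_C|C|q_C\le N/\eta .\tag{8}
$$
By (2), $\Psi(L)\le\sqrt{LN/\eta}$. The parametric term thus suffices unless $\delta\le10^{-7}$ and $\Psi(L)^2\ge64N/\eta$. Assume both.

*The hidden signs.* Attach independent uniform signs $\xi_C$ to the clusters. Take Bernoulli outcomes with means
$$
\mu_i=\frac12+\frac12\sum_{C\ni i}u_C\xi_C\in[0,1].
$$
If $C$ is the smallest cluster containing $i$ and $j$, then $|\mu_i-\mu_j|\le h(C)\le d(i,j)$. So Assumption 2 holds.

Let $\mathcal H$ be the set of unobserved clusters. Given $S$, the law of the data does not depend on the signs in $\mathcal H$. Each such sign enters $\theta$ with coefficient $a_C/(2m)\ge a_C/(2N)$.

Let $t$ attain the maximum in (1), and put $W=\sum_{C\in\mathcal H}a_Ct_C$. Then $\mathbb EW=\Psi(L)$. Disjoint clusters contribute independently, and $\sum_{C'\subseteq C}a_{C'}\le|C|$. By (8),
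$$
\operatorname{Var}(W)\le2\sum_Cq_Ca_C\sum_{C'\subseteq C}a_{C'}\le2N/\eta .
$$
Hence $W\ge\Psi(L)/2$ with probability at least $7/8$. By Markov's inequality, $\sum_{C\in\mathcal H}t_C^2\le8L$ with probability at least $7/8$.

Apply Lemma 2 with $\tau_C=t_C/4$. With probability at least $5/8$, the conditional expected length is at least
$$
(1-2\alpha)\frac{W}{4N}\ge(1-2\alpha)\frac{\Psi(L)}{8N}.
$$
The expected length, averaged over $\xi$, is therefore $\gtrsim\Psi(L)/N$. The same bound holds for some fixed $\xi$. ∎

### B.4 Proof of Theorem 3

Constants may now depend on $\beta$ and $D$. Write $\mu_j=\mu(Z_j)$, $\varepsilon_j=S_j/p(Z_j)-1$ and $\zeta_j=Y_j-\mu_j$.

*Lower bound.* The term $N^{-1/2}$ follows as in Section B.3. It suffices for bounded $N$, so let $N$ be large.

Partition the cube into $k^D$ equal cells, where $k=\lceil N^{1/D}\rceil$. In each cell $l$, place a translated and rescaled copy $\psi_l$ of a fixed smooth nonnegative bump. The bump is supported inside the cell and equals one on the concentric cube of half the side length. For a small constant $c>0$, the function
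$$
\mu=\tfrac12+ck^{-\beta}\sum_l\xi_l\psi_l
$$
obeys Assumption 3 for all signs $\xi_l$. Take Bernoulli outcomes, and let $\mathcal H$ be the set of cells without a source unit.

Call a cell *good* if it contains exactly one unit, and that unit is a target unit in the concentric cube. The bounds on the density and on $p$ show that the expected number of good cells is $\gtrsim N$. Changing one unit changes this number by at most two, so its variance is $O(N)$ by the Efron–Stein inequality. The number is thus $\gtrsim N$ with probability at least $1/2$, and it never exceeds $N$.

The sign of a good cell enters $\theta$ with coefficient at least $ck^{-\beta}/N$. If $\delta\le10^{-7}$, apply Lemma 2 with $\tau_l=\min\{1/2,\sqrt{L/(2N)}\}$ on good cells and $\tau_l=0$ elsewhere. This gives the second term of the lower bound. For larger $\delta$, that term is $\lesssim N^{-1/2}$.

*A regression estimator.* We use the norming-set argument of Jetter et al. (1999). On the unit cube, the Lipschitz constant of a polynomial of degree less than $\beta$ is at most a constant times its supremum norm. Hence there is an integer $J\ge2$ with the following property. Cut any cube into $J^D$ equal subcubes and choose one point in each. Then every such polynomial attains at least half its supremum norm on the chosen points.

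By the Hahn–Banach theorem, evaluation of these polynomials at any $z$ in the cube is a linear combination of their values at the chosen points, with weights of $\ell_1$-norm at most two. We take such weights with the least Euclidean norm.

Split the indices into two folds, and each fold into $K$ groups of size at least $\lfloor N/(2K)\rfloor$. If $N<2K$, report $[0,1]$. For a group and a point $z$, take the smallest dyadic cube containing $z$ whose $J^D$ subcubes each contain a source unit of the group. Apply the weights above to the outcomes of the first such unit in each subcube. Let $h$ be the side length of this cube. If there is no such cube, predict $1/2$ and set $h=1$.

By Taylor's theorem, the conditional bias of this prediction is $\lesssim h^\beta$. For dyadic $t<1$,
$$
\mathbb P(h>t)\le J^D\exp\{-\eta^2(t/J)^D\lfloor N/(2K)\rfloor\},
$$
so $\mathbb Eh^{2\beta}\lesssim(K/N)^{2\beta/D}$.

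Let $\hat\mu_j$ average the predictions at $Z_j$ from the $K$ groups of the other fold. Then
$$
\hat\mu_j=\mu_j-g_j+l_j^\top\zeta,\qquad\|l_j\|_2^2\le4/K,\qquad|g_j|\le e_j,\qquad\mathbb Ee_j^2\lesssim(K/N)^{2\beta/D}.
$$
Here $e_j$ is a known constant times the average of the $h^\beta$. The quantities $g_j$, $l_j$ and $e_j$ depend on the data only through $Z_j$ and the pairs $(Z_i,S_i)$ in the other fold.

Use $\hat\mu_j$ in place of $Y_{\nu(j)}$ in (3). With $\omega'=\sum_j\varepsilon_jl_j$,
$$
m(\hat\theta-\theta)=\sum_j\varepsilon_jg_j+\sum_iS_i\varepsilon_i\zeta_i-\omega'^\top\zeta .\tag{9}
$$
Given all attributes and the other fold's indicators, the $\varepsilon_j$ in a fold are independent and centered. Therefore $\mathbb E\|\omega'\|_2^2\lesssim N/K$. Apply Hoeffding's inequality in each fold, or else the Cauchy–Schwarz inequality. Outside a set of designs of probability at most $\delta$, this gives
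$$
\Big|\sum_j\varepsilon_jg_j\Big|\le H_\delta':=\eta^{-1}\|e\|_2\min\big\{\sqrt N,\sqrt{2\log(4/\delta)}\big\}.
$$
Moreover, $\mathbb EH_\delta'\lesssim(K/N)^{\beta/D}\sqrt{N\min\{N,L\}}$.

*Upper bound in part 1.* Take $K=1$. Use (4) with $\omega_i=S_i\varepsilon_i-\omega_i'$ and with $H_\delta'$ in place of $H_\delta$. Validity and the length bound follow as in Section B.2.

*Part 2.* Let $K\to\infty$ slowly enough that $K=o(N)$ and $\mathbb EH'_\delta=o(\sqrt N)$. Define
$$
V=\sum_iS_i\varepsilon_i^2\operatorname{Var}(Y_i\mid Z_i),\qquad\hat V=\sum_iS_i\varepsilon_i^2(Y_i-\hat\mu_i)^2+N^{3/4}.
$$
The next three bounds hold conditionally on $X$, uniformly over designs and outcome distributions.

First, given the other fold's outcomes, each fold's part of the sum in $\hat V$ has independent bounded terms. Its mean is at least that fold's part of $V$. By Chebyshev's inequality, $\hat V\ge V+N^{3/4}/2$ except with probability $O(N^{-1/2})$.

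Second, for $\alpha'\in[\alpha/2,\alpha]$,
$$
\mathbb P\Big\{\Big|\sum_iS_i\varepsilon_i\zeta_i\Big|>z_{1-\alpha'/2}\sqrt{V+N^{3/4}/2}\ \Big|\ X\Big\}\le\alpha'+O(N^{-1/4}).
$$
This follows from the Berry–Esseen theorem if $V\ge\sqrt N$, and from Chebyshev's inequality otherwise.

Third, $|\omega'^\top\zeta|\le K^{1/4}\|\omega'\|_2$ except with probability at most $K^{-1/2}$.

Choose a deterministic sequence $\alpha'\to\alpha$ from below that absorbs these error probabilities. Use the interval (4) with
$$
H=z_{1-\alpha'/2}\sqrt{\hat V}+K^{1/4}\|\omega'\|_2+H'_\delta .
$$
By (9), it is $(\alpha,\delta)$-valid for all large $N$. For the remaining $N$, report $[0,1]$.

The last two terms of $H$ are $o_P(\sqrt N)$. Since $\max_j\mathbb E(\hat\mu_j-\mu_j)^2\to0$,
$$
\frac{\hat V}N\ \xrightarrow{P}\ \mathbb E\Big[\frac{\{1-p(Z)\}^2}{p(Z)}\operatorname{Var}(Y\mid Z)\Big]=\frac{(1-\pi)^2}\pi\,\sigma^2_{\rm shift}.
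$$
Together with $n/N\to\pi$ and $m/N\to1-\pi$ in probability, this proves the claim. ∎

## C Auxiliary results

Part (a) of the first lemma is a known property of Prim's algorithm. We include its proof because the other parts use it.

**Lemma 1 (Order of a search).**

*(a) Every search lists each cluster $C$ consecutively. After entering $C$, it completes $C$ using pairs inside $C$ of distance at most $h(C)$, in an order determined by the entry unit.*

*(b) Number the units by one fixed search. If $i\in C^k$, then $i\le\max C+k$.*

*(c) Under Assumption 2, the search $j_0=j,j_1,\dots,j_N=*$ satisfies*
$$
|\mu_{j_{t-1}}-\mu_{j_t}|\le\sum_{C\ni j,\ |C|\le t}(t-|C|+1)u_C,\qquad1\le t\le N.
$$

*Proof.* (a) The claim is trivial for singletons. Otherwise, let $e$ be the pair that creates $C$. The cluster is connected by pairs no later than $e$, and every pair with exactly one end in $C$ is later than $e$.

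If the search enters $C$ from outside, it does so along a pair later than $e$. All other pairs leaving the previously listed set are later still. Thus, whether the search starts in $C$ or enters it, every available pair not inside $C$ is later than $e$ while $C$ is unfinished. Some available pair inside $C$ is no later than $e$. This proves (a).

(b) By (a), a search started in $C$ lists $C$, then its sibling, then its parent's sibling, and so on. Let $B$ be $C$ or one of its ancestors, and let $A$ be the sibling of $B$.

If $A$ precedes $B$ in the numbering, all its units are below $\min C$. Otherwise, both our search and the numbering search list $B$ just before $A$. By (a) applied to $A\cup B$, both enter $A$ along the earliest pair between $B$ and $A$. They therefore list $A$ in the same order. Hence the units above $\max C$ appear in increasing order and without gaps, which proves (b).

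(c) Let $s<N$, and let $C$ be the largest cluster containing $j$ with $|C|\le s$. Its parent has more than $s$ units. By (a), the pair that adds $j_s$ has distance at most
$$
h(\text{parent of }C)=\sum_{C'\ni j,\ |C'|\le s}u_{C'} .
$$
For $t<N$, the first $t$ pairs form a tree containing $j_{t-1}$ and $j_t$. Sum the displayed bound over $s\le t$ and use the triangle inequality. For $t=N$, the right side of the claim is at least one, so the claim is immediate. ∎

**Lemma 2 (Hidden signs).** *Let finitely many independent uniform signs $\xi$, independent of the design $X$, index admissible outcome distributions. Let $\mathcal H=\mathcal H(X)$ be a set of indices such that the law of the data given $(X,\xi)$ does not depend on $\xi_{\mathcal H}$. Suppose that*
$$
\theta=\theta_0(X,\xi_{\mathcal H^c})+\sum_{l\in\mathcal H}\gamma_l(X)\xi_l,\qquad\gamma_l\ge0 .
$$
*Let $\hat I$ be $(\alpha,\delta)$-valid with $\delta\le10^{-7}$. Then, with probability at least $7/8$,*
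$$
\mathbb E\big(|\hat I|\ \big|\ X,\xi_{\mathcal H^c}\big)\ge2(1-2\alpha)\sum_{l\in\mathcal H}\gamma_l\tau_l
$$
*for all $\tau\in[0,1/2]^{\mathcal H}$ with $\sum_l\tau_l^2\le L/2$.*

*Proof.* Call $(X,\xi)$ *bad* if its conditional miscoverage exceeds $\alpha$. This has probability at most $\delta$. By Markov's inequality, with probability at least $7/8$ over $(X,\xi_{\mathcal H^c})$, at most a fraction $8\delta$ of the vectors $\xi_{\mathcal H}$ are bad. Fix such a value of $(X,\xi_{\mathcal H^c})$ and an admissible $\tau$. Put $x=\sum_l\gamma_l\tau_l$.

Let $\mathbb P_\tau$ make the hidden signs independent with means $\tau_l$. Each has kurtosis $(1+3\tau_l^2)/(1-\tau_l^2)\le3$. Thus the centered sum $T=\sum_l\gamma_l\xi_l-x$ satisfies $\mathbb E_\tau T^4\le3(\mathbb E_\tau T^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$
(\mathbb E_\tau T^2/3)^{1/2}\le\mathbb E_\tau|T|=2\,\mathbb E_\tau T_+\le2\{\mathbb E_\tau T^2\;\mathbb P_\tau(T\ge0)\}^{1/2}.
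$$
Hence $\mathbb P_\tau(T\ge0)\ge1/12$, which also holds if $T\equiv0$.

The density of $\mathbb P_\tau$ relative to uniform signs has second moment $\prod_l(1+\tau_l^2)$. By the Cauchy–Schwarz inequality, uniform signs satisfy
$$
\mathbb P\Big(\sum_l\gamma_l\xi_l\ge x\Big)\ge\frac{e^{-\sum_l\tau_l^2}}{144}>8\delta .
$$
The last inequality is trivial for $\delta=0$. Otherwise it follows from $\sqrt\delta/144>8\delta$. By symmetry, the same bound holds for the event $\sum_l\gamma_l\xi_l\le-x$.

Each of these two events therefore contains a sign vector that is not bad. The two vectors induce the same law of $\hat I$, and their values of $\theta$ differ by at least $2x$. The interval contains both values with probability at least $1-2\alpha$. ∎
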